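# Limit Analysis of a Class of Semi-infinite Programming Problems with Finite Wordlength

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we study minimax semi-infinite programs over trigonometric polynomials of length $L$ whose coefficients have $b$ fractional bits and a fixed range. For continuous coercive constraints on finitely many bands, we prove that the attainable values are well ordered, so the optimal value series is eventually constant in $L$. We then compare its limit with the limit for real coefficients. Under a smoothness condition, a growth condition of order $\rho$ and a condition on band edges, the gap is $2^{-(\rho\gamma+o(1))b}$ for almost every small real translation of the problem. Here $\gamma$ is the value of an explicit linear semi-infinite program in two variables, whose data are the widths of the bands and the proportions of primitive roots of unity they contain. The same program gives the trade-off between length and wordlength. Two examples are solved explicitly.

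**Keywords** Semi-infinite programming · Finite wordlength · Filter design · Integer polynomials

**Mathematics Subject Classification** 90C34 · 90C10 · 41A29 · 11C08

## 1 Introduction

Minimax design of filters and beamformers leads to semi-infinite programming (SIP) problems indexed by the filter length $L$. Feng, Chen, Chen and Yiu [1], following [2], compute the limit $y^*$ of the optimal values by solving one small subproblem at each frequency. They propose $y^*$ as a test of whether a specification can be met. Their coefficients are real numbers, whereas an implemented filter has finitely many bits per coefficient. We therefore ask: *what is the limit for $b$-bit coefficients, and how far is it from $y^*$?*

For single linear-phase filters, Kodek and Steiglitz [3] and Kodek [4–6] studied the performance limit and the length limit caused by a fixed wordlength. Noise shaping [7,8] is the standard way to move rounding errors out of the bands. Approximation by integer polynomials of unrestricted height is classical [9], and Smith [10] showed by lattice methods that resultants are the only obstruction in a related problem on algebraic integers. We know of no result giving the exact decay rate in $b$ for unrestricted length, even for a single filter.

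We first show that the limit is attained at a finite length, for any number of channels and without convexity. Our main result determines the rate, under the conditions of Theorem 3.2. Consider, for instance, the approximation of a smooth response on bands that fill a fraction $\beta$ of the unit circle. Let $\sigma$ be the supremum over $n$ of the fraction of primitive $n$-th roots of unity in the bands, and suppose that removing the band edges does not change $\sigma$. For almost every small real translation of the response, the smallest deviation is $2^{-(\gamma+o(1))b}$, where
$$\gamma=\frac{2+\beta-2\sigma}{\beta(2-\sigma)} .$$
Noise shaping alone suggests $\gamma=1/\beta$, which is correct only if $\sigma=\beta$.

Section 2 formulates the problem. Section 3 proves three lemmas on integer polynomials and then the two theorems. Examples follow in Section 4 and conclusions in Section 5.

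## 2 Problem Formulation

Let $\Omega\subset[0,\pi]$ be a nonempty finite union of closed intervals of positive length. Let $g_1,\dots,g_m:\mathbb C^N\times\Omega\to\mathbb R$ be continuous, and put $g=\max_i g_i$. Fix $R>0$ and let $\mathcal A_b=2^{-b}\mathbb Z\cap[-R,R]$. We consider

$$P_b(L)\qquad \begin{array}{l}\min\limits_{y,\,x}\ y\\ g_i(H(e^{\mathrm it}),t)-y\le 0,\quad \forall t\in\Omega,\ i=1,\dots,m,\\ x_{jk}\in\mathcal A_b,\end{array}$$

where $H=(H_1,\dots,H_N)$ and $H_j(z)=\sum_{|k|\le (L-1)/2}x_{jk}z^k$. This is the filter basis of [1, Example 4.2] with the common delay removed. We allow any real $L\ge1$. The optimal value $y_b^{*L}$ is nonincreasing in $L$, and its limit is denoted by $y_b^{*\infty}$. Throughout we make the following assumption.

**Assumption 1** *$g(h,t)\to\infty$ as $|h|\to\infty$, uniformly in $t\in\Omega$.*

The subproblem $P(t)$ of [1] has the value $y_t^*=\min_h g(h,t)$, which is continuous in $t$. Put
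$$y^*=\max_{t\in\Omega}y_t^*,\qquad \Omega^*=\{t\in\Omega:y_t^*=y^*\}.$$
Clearly $y_b^{*L}\ge y^*$. On the unit circle $\mathbb T$, define the *band set* and the *critical set*
$$K=\{e^{\pm \mathrm it}:t\in\Omega\},\qquad T=\{e^{\pm \mathrm it}:t\in\Omega^*\}.$$
Their interiors in $\mathbb T$ are $K^\circ$ and $T^\circ$.

Let $\mu$ be normalized arc length, and let $\mu_n$ be the uniform probability measure on the $\phi(n)$ roots of the cyclotomic polynomial $\Phi_n$. We write $\mu(w)=\int w\,d\mu$, and likewise for $\mu_n$. The bound on Ramanujan sums gives $|\mu_n(z^k)|\le |k|/\phi(n)$ for $k\ne0$, so $\mu_n\to\mu$ weakly.

## 3 Optimal Value Analysis

### 3.1 Integer Polynomials under a Weight

A *polynomial* means a Laurent polynomial $X=\sum\hat X_kz^k$, and its degree is the largest $|k|$ with $\hat X_k\ne0$. It is *real* or *integer* if its coefficients are. We write $\|X\|_E=\sup_E|X|$ and $\|X\|=\|X\|_{\mathbb T}$. The norms $\|\hat X\|_1$ and $\|\hat X\|_\infty$ refer to the coefficient sequence. A *weight* is a continuous function $w:\mathbb T\to\mathbb R$ with $w(\bar z)=w(z)$.

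The parameter $q$ tends to infinity, and constants $C$ do not depend on it. We use the polynomial $Y_\ell(z)=((2+z+z^{-1})/4)^\ell$, which satisfies $Y_\ell(1)=1$ and
$$0\le Y_\ell(z/\zeta)\le e^{-\ell|z-\zeta|^2/4},\qquad z,\zeta\in\mathbb T. \tag{1}$$

We also need weak forms of two published results. In both, $c>0$ is an absolute constant.

* **(D)** (Dobrowolski [11]) A nonzero algebraic number of degree at most $d$ that is not a root of unity has absolute logarithmic Weil height at least $c/d^2$.
* **(H)** (Håstad [12]) Let $\mathcal L$ be a full lattice in a Euclidean space of dimension $D$, and let $X\notin\mathcal L$. Then some nonzero $\alpha$ in the dual lattice satisfies $\operatorname{dist}(\alpha(X),\mathbb Z)\ge cD^{-2}|\alpha|\operatorname{dist}(X,\mathcal L)$.

**Lemma 3.1** *Let $w$ be a weight with $\mu(w)>0$. For large $q$, there is a nonzero $W\in\mathbb Z[z]$ of degree at most $C\log q$ with $|W|\le q^w$ on $\mathbb T$.*

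*Proof* Put $\epsilon=\mu(w)/5$. By uniform continuity, choose $C_1>0$ with
$$w(\omega)-C_1|z-\omega|^2/4\le w(z)+\epsilon,\qquad z,\omega\in\mathbb T.$$
Fix an integer $C_2>2\|w\|/\epsilon$, and set $\ell=\lceil C_1\log q\rceil$, $d=C_2\ell$, $r=d+2\ell$.

Consider the symmetric convex body of all $X\in\mathbb R[z]$ of degree less than $r$ such that $|X(\omega)|\le q^{w(\omega)-2\epsilon}$ whenever $\omega^r=1$. The map $\hat X\mapsto(X(\omega)/\sqrt r)_\omega$ is an isometry onto the conjugate-symmetric vectors. Hence the body has volume
$$v\ge r^{-r/2}\prod_\omega q^{w(\omega)-2\epsilon}=q^{(3\epsilon+o(1))r}.$$
By Blichfeldt's principle, it contains at least $2^{-r}v\ge q^{2\epsilon r}$ integer polynomials. Their coefficients are bounded by $q^{\|w\|-2\epsilon}$, so the top $2\ell$ coefficients take at most $q^{2\ell\|w\|}<q^{\epsilon r}$ sets of values. Subtracting two polynomials that share these coefficients gives a nonzero $W$ of degree less than $d$ with $|W(\omega)|\le2q^{w(\omega)-2\epsilon}$.

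The coefficients of $V=Y_\ell\sum_{j=-\ell}^{d-1+\ell}z^j$ equal $1$ on $[0,d-1]$ and vanish outside $[-2\ell,d-1+2\ell]$. Therefore $W(z)=r^{-1}\sum_\omega W(\omega)V(z/\omega)$. Since $|V|\le rY_\ell$, it follows from (1) that $|W(z)|\le2rq^{w(z)-\epsilon}\le q^{w(z)}$. □

One small polynomial is not enough, because we do not control its zeros. The next lemma shows that the small polynomials together span a fixed cyclotomic product. Both bounds on the rate rest on it.

**Lemma 3.2** *Let $w$ be a weight with $\mu(w)>0$, and let $\eta>0$. Let $\Phi$ be the product of the finitely many $\Phi_n$ with $\mu_n(w)\le0$. There is an $M$ such that, for large $q$, the polynomial $\Psi=\Phi^M$ is a real linear combination of at most $3q^\eta$ integer polynomials $W$ with*
$$\deg W\le q^\eta,\qquad |W|\le q^w\ \text{ on }\mathbb T.$$

*Proof* Since $\mu_n(w)\to\mu(w)$, we may decrease $\eta$ so that $5\eta$ is smaller than $\mu(w)$ and than every positive $\mu_n(w)$. Put $G=\lfloor q^\eta\rfloor$. Let $\mathcal V$ be the space of real polynomials of degree at most $G$, with norm $\|X\|_w=\|q^{-w}X\|$.

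Let $\alpha\ne0$ be a linear functional on $\mathcal V$ of norm at most $q^{3\eta}$ such that all $\alpha_k=\alpha(z^k)$ are integers. Since $w(\bar z)=w(z)$, its complex linear extension has norm at most $2q^{3\eta}$. In steps (i)–(iii) we show that $\alpha(\Phi^M)=0$, with $M$ and all estimates uniform in $\alpha$.

(i) *The sequence $\alpha_k$ satisfies a cyclotomic recurrence.* Take $W$ from Lemma 3.1 for the weight $w-4\eta$. We may assume $W(0)\ne0$. Whenever $z^kW\in\mathcal V$, the integer $\alpha(z^kW)$ has modulus at most $q^{-\eta}$, so it vanishes. This recurrence extends $(\alpha_k)$ to a rational sequence on $\mathbb Z$, and hence extends $\alpha$ to all polynomials.

The ideal $\{X\in\mathbb Q[z^{\pm1}]:\alpha(XX')=0\text{ for all }X'\}$ contains $W$. Let $S\in\mathbb Q[z]$ be its monic generator with $S(0)\ne0$. Its degree $d$ satisfies $1\le d\le C\log q$.

Put $A_k=(\alpha_{k+i+j})_{0\le i,j<d}$. The form $\alpha(XX')$ is nondegenerate modulo $S$, so $A_0$ is invertible. Moreover $A_k=A_0Z^k$, where $Z$ is the matrix of multiplication by $z$ modulo $S$. Take $k=G-2d$. Since $|\alpha_j|\le q^C$ for $|j|\le G$, both $\det A_0$ and the entries of
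$$(\det A_0)Z^k=\operatorname{adj}(A_0)A_k$$
are integers bounded by $\exp(C\log^2q)$.

Thus, for a root $\zeta$ of $S$, the number $(\det A_0)\zeta^k$ is an algebraic integer whose conjugates are bounded by $\exp(C\log^2q)$. The height of $\zeta$ is therefore at most $C(\log q)^2/k$. By (D), $\zeta$ is a root of unity when $q$ is large. Hence $S$ is a product of cyclotomic polynomials.

(ii) *The multiplicities in $S$ are bounded.* Let $\Phi_n$ divide $S$ exactly $\nu\ge1$ times. For each root $\zeta$ of $\Phi_n$, put $S_\zeta=S/(z-\zeta)$ and $c_\zeta=\alpha(S_\zeta)$. Then $\alpha(XS_\zeta)=X(\zeta)c_\zeta$ for every $X$, so $c_\zeta\ne0$ by the invertibility of $A_0$. The $c_\zeta$ are algebraic integers and are permuted by the Galois group. Hence
$$\prod_\zeta|c_\zeta|\ge1. \tag{2}$$
Taking $X=Y_\ell(z/\zeta)$ with $\ell=\lfloor G/2\rfloor$, we obtain
$$|c_\zeta|\le2q^{3\eta}\max_{z\in\mathbb T}\ q^{-w(z)}e^{-\ell|z-\zeta|^2/4}|S_\zeta(z)|. \tag{3}$$
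Here $|S_\zeta(z)|\le2^d|z-\zeta|^{\nu-1}$ and $2^d\le q^C$. The points with $|z-\zeta|>G^{-1/3}$ contribute less than any fixed power of $q$ to (3). The other points contribute at most $q^CG^{-(\nu-1)/3}$. By (2), $\nu$ is bounded by a constant $M$.

(iii) *$S$ divides $\Phi^M$.* Fix $r>1$. Weak convergence of $\mu_n$ gives $\phi(n)^{-1}\log|\Phi_n|\to\log r$ uniformly on $|z|=r$. By the maximum principle, $\|\Phi_n\|\le r^{2\phi(n)}$ for all but finitely many $n$. By (ii), $\|S\|\le C(r)r^{2d}$. Since $r>1$ is arbitrary and $d\le C\log q$, we get $\|S\|\le q^{o(1)}$.

The coefficients of $S_\zeta$ are bounded by $\|\hat S\|_1$, so also $\|S_\zeta\|\le q^{o(1)}$. Now (3) and the uniform continuity of $w$ give $|c_\zeta|\le q^{4\eta-w(\zeta)}$. By (2), $\mu_n(w)\le4\eta$, and the choice of $\eta$ forces $\mu_n(w)\le0$. Thus $S$ divides $\Psi=\Phi^M$, and $\alpha(\Psi)=0$.

(iv) *Passage to the primal lattice.* Let $\mathcal L\subset\mathcal V$ be the lattice of integer polynomials, and let $D=2G+1$. By John's theorem there is a Euclidean norm with $\|X\|_w\le|X|\le\sqrt D\|X\|_w$. Suppose that a real multiple $X$ of $\Psi$ has distance at least $1/3$ from $\mathcal L$. Then (H) gives a dual lattice vector $\alpha$ with $\alpha(X)\ne0$ and $|\alpha|\le CD^2$. Its norm with respect to $\|\cdot\|_w$ is at most $CD^{5/2}\le q^{3\eta}$, contradicting (iii).

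Hence, for $j=0,1,\dots$, there are $X_j\in\mathcal L$ within $1/3$ of $j\Psi/(3|\Psi|)$, with $X_0=0$. The differences $X_{j+1}-X_j$ satisfy $\|X_{j+1}-X_j\|_w\le1$. Their span contains $\lim X_j/j=\Psi/(3|\Psi|)$ and has dimension at most $D\le3q^\eta$. □

We apply this to integer polynomials of arbitrary degree that satisfy
$$\|\hat Q\|_\infty\le Bq,\qquad \|Q\|_K\le Bq,\qquad \|Q\|_T\le Bq^{1-\gamma}. \tag{4}$$
For a fixed alphabet, structure theorems of the following kind go back to Szegő [13]; see [14,15] for polynomials. What we need is the precise dependence on $q$.

**Lemma 3.3** *Let $\gamma,\lambda\ge0$ satisfy $\gamma\mu(T^\circ)+\frac\lambda2\mu(K)>1$. There is a product $\Psi$ of cyclotomic polynomials such that, for each $B$ and large $q$, the polynomial $\Psi Q$ has fewer than $q^\lambda$ nonzero coefficients whenever $Q$ is an integer polynomial satisfying (4). Given an $n$ with $\gamma\mu_n(T^\circ)>1$, one can take $\Psi$ prime to $\Phi_n$.*

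*Proof* Put
$$w=-1-\epsilon+\gamma\chi_1+\tfrac\lambda2\chi_2,$$
where $\chi_1,\chi_2$ are weights with values in $[0,1]$ and compact supports in $T^\circ$ and $K^\circ$, respectively. Choose them and $\epsilon>0$ so that $\mu(w)>0$, and so that $\mu_n(w)>0$ if $n$ is given. Apply Lemma 3.2 with $\eta=\epsilon/2$, and let $W$ be one of the resulting polynomials. By (4), $\|WQ\|_K\le Bq^{\lambda/2-\epsilon}$.

Choose a smooth $\chi:\mathbb T\to[0,1]$ that is supported in $K$ and equals $1$ on the supports of $\chi_1,\chi_2$. The function $f=(1-\chi)W$ satisfies $\|f\|\le q^{-1-\epsilon}$. Therefore
$$\|\hat f\|_1\le(4q^\eta+1)q^{-1-\epsilon}+\|\hat W\|_1\sum_{|k|>q^\eta}|\hat\chi_k|=o(1/q).$$
So all Fourier coefficients of $fQ$ have modulus less than $1/2$.

The polynomial $WQ=\chi WQ+fQ$ is integer. Each of its nonzero coefficients therefore forces a coefficient of $\chi WQ$ of modulus at least $1/2$. By Parseval's identity there are at most $4B^2q^{\lambda-2\epsilon}$ of these. Summing over the polynomials $W$ bounds the number of nonzero coefficients of $\Psi Q$ by $12B^2q^{\lambda-3\epsilon/2}<q^\lambda$. □

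### 3.2 Optimal Value of the Problem

Write $J(H)=\max_{t\in\Omega}g(H(e^{\mathrm it}),t)$. The compactness argument for subgroups of a torus used below is known; Giri and Kravitz [16] use it for lonely runner spectra.

**Theorem 3.1** *Suppose that Assumption 1 holds, and fix $b$. The values $J(H)$, over all $H$ of finite length with coefficients in $\mathcal A_b$, form a well-ordered set. In particular, $y_b^{*L}=y_b^{*\infty}$ for all large $L$.*

*Proof* Suppose that $J(H^{(1)})>J(H^{(2)})>\cdots$. By Assumption 1, the $H^{(\nu)}$ are uniformly bounded on $K$. Apply Lemma 3.3 to the components of $2^bH^{(\nu)}$, with $\gamma=0$, $\lambda=3/\mu(K)$, $B=1$ and one sufficiently large $q$. Then $\Psi H^{(\nu)}$ has boundedly many terms, and its coefficients lie in a finite set. Along a subsequence,
$$\Psi(z)H^{(\nu)}(z)=\sum_{j=1}^s v_jz^{k_{j\nu}},$$
with $s$ and $v_j\in\mathbb R^N$ independent of $\nu$.

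Let $\Gamma_\nu=\{(z,z^{k_{1\nu}},\dots,z^{k_{s\nu}}):z\in\mathbb T\}$. After passing to a diagonal subsequence, each character of $\mathbb T^{s+1}$ is either trivial on $\Gamma_\nu$ for all large $\nu$, or nontrivial for all large $\nu$. The characters of the first kind form a finitely generated group. Its annihilator $\Gamma$ therefore contains $\Gamma_\nu$ for large $\nu$. Comparing Fourier coefficients shows that the Haar measures of $\Gamma_\nu$ converge weakly to that of $\Gamma$. So every open set that meets $\Gamma$ meets $\Gamma_\nu$ for large $\nu$.

Let $O\subset\mathbb T^{s+1}$ be the open set of points $(e^{\mathrm it},z_1,\dots,z_s)$ with $t$ interior to $\Omega$ and $\Psi(e^{\mathrm it})\ne0$. The function $f=g(\sum_jv_jz_j/\Psi(e^{\mathrm it}),t)$ is continuous on $O$, and $J(H^{(\nu)})=\sup_{\Gamma_\nu\cap O}f$. For large $\nu$ we obtain
$$J(H^{(\nu)})\le\sup_{\Gamma\cap O}f\le\liminf_{\nu'\to\infty}J(H^{(\nu')}).$$
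This contradicts strict decrease. □

### 3.3 Limit Value Analysis

We now let $b\to\infty$, under the following conditions.

**Assumption 2** *There are $\rho,c_1>0$ and $F\in C^\infty(\mathbb T,\mathbb C^N)$, whose components have real Fourier coefficients in $(-R,R)$, such that*
$$g(F(e^{\mathrm it}),t)<y^*\quad(t\in\Omega\setminus\Omega^*),\qquad g(F(e^{\mathrm it})+u,t)\le y^*+c_1|u|^\rho\quad(t\in\Omega,\ |u|\le1).$$

**Assumption 3** *For the same $F$ and $\rho$, and some $c_2>0$,*
$$g(F(e^{\mathrm it})+u,t)\ge y^*+c_2\min\{1,|u|^\rho\}\qquad(t\in\Omega^*,\ u\in\mathbb C^N).$$

Under Assumption 2, the partial Fourier sums of $F$ show that $y^*$ is the limit for real coefficients, as in [1].

Suppose that $0,\pi\notin\Omega$, that the $g_i$ and a solution of $P(t)$ are smooth, and that $R$ is large. Extending this solution to $\mathbb T$ gives Assumption 2 with $\rho=1$. Assumption 3 then says that the critical subproblems have sharp minima. If $m=1$ and $g$ is strongly convex in $h$, both assumptions hold with $\rho=2$.

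For $a\in\mathbb R^N$, the *translated problem* has the constraint functions $g_i(h-a,t)$. It has the same $y^*$, $K$ and $T$, and the same optimal values for unrestricted real coefficients. Assumptions 2 and 3 pass to it, with $F+a$ in place of $F$, if $|a|<a_0:=R-\max_j\|\hat F_j\|_\infty$.

For $\Lambda\in(0,\infty]$, consider the linear SIP problem in two real variables

$$LP(\Lambda)\qquad \begin{array}{l}\sup\ \gamma\\ \gamma\,\mu(T)+\frac{\lambda}{2}\,\mu(K)\le1,\\ \gamma\,\mu_n(T)-\lambda\,(1-\mu_n(K))\le1,\quad n=1,2,\dots,\\ 0\le\lambda\le\Lambda.\end{array}$$

Denote its value by $\gamma_\Lambda$. Denote by $\gamma_\Lambda^\circ$ the value when $T,K$ are replaced by $T^\circ,K^\circ$. Then $1\le\gamma_\Lambda\le\gamma^\circ_\Lambda\le\infty$.

The variables describe accuracy $2^{-\gamma b}$ with $2^{\lambda b}$ taps. The first constraint accounts for rounding noise, which grows with the length. The others come from the integrality of norms at roots of unity, and a greater length relaxes them.

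**Lemma 3.4** *Let $0<\gamma<\gamma_\Lambda$, and let $f\in C^\infty(\mathbb T)$ have real Fourier coefficients. There are $\lambda\in(0,\Lambda)$, a neighborhood $U$ of $T$ and, for large $q$, integer polynomials $Q$ of degree at most $Cq^\lambda$ such that*
$$\|Q-qf\|_U=o(q^{1-\gamma}),\qquad\|Q-qf\|_K=o(q),\qquad\|\hat Q-q\hat f\|_\infty=o(q). \tag{5}$$

*Proof* (i) *Choice of parameters.* Take a feasible point of $LP(\Lambda)$ with first coordinate greater than $\gamma$. Scale it toward the origin, and then increase its second coordinate slightly. This gives $\lambda\in(0,\Lambda)$ and $\epsilon>0$ such that all left-hand sides in the first two lines of constraints are less than $1-\epsilon$ at $(\gamma,\lambda)$.

Choose weights $\chi_1,\chi_2$ with values in $[0,1]$, equal to $1$ near $T$ and near $K$ respectively, and put
$$w=1-\epsilon-\gamma\chi_1-\tfrac\lambda2\chi_2,\qquad u=1-\epsilon-\gamma\mathbf 1_T+\lambda\mathbf 1_{\mathbb T\setminus K}.$$
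We can arrange $\mu(w)>0$, and we have $\mu_n(u)>0$ for all $n$. Lemma 3.2 with $\eta=\min\{\epsilon/3,\lambda\}$ gives $\Psi=\sum_i\theta_iW_i$. Let $U$ be a closed neighborhood of $T$ on which $\chi_1=\chi_2=1$ and which contains no root of $\Psi$ outside $T$.

Put $p=\lfloor q^\lambda\rfloor$, and let $X_0$ be the partial Fourier sum of $qf$ of degree $p$. Since $f$ is smooth, $\|X_0-qf\|$ decays faster than every power of $q$.

(ii) *Correction at roots of unity.* Let $\Phi_n$ divide $\Psi$, and let $X$ be any real polynomial. We construct an integer polynomial $A$ of bounded degree and a real polynomial $\Delta$ of degree at most $Cp$ such that $\Phi_n$ divides $X+\Delta-A$ and
$$\|\Delta\|_U\le Cq^{1-\epsilon-\gamma},\qquad\|\Delta\|_K\le Cq^{1-\epsilon},\qquad\|\hat\Delta\|_\infty\le Cq^{1-\epsilon}. \tag{6}$$

Let $\zeta$ range over the roots of $\Phi_n$. Since $\mu_n(u)>0$, Minkowski's theorem gives a nonzero $A'\in\mathbb Z[z]$ of degree less than $\phi(n)$ with $|A'(\zeta)|\le q^{u(\zeta)}$. These values are nonzero because $\Phi_n$ is irreducible. Interpolate $X(\zeta)/A'(\zeta)$ by an element of $\mathbb R[z]$ of degree less than $\phi(n)$, round its coefficients, and multiply by $A'$. The result $A$ satisfies $|A(\zeta)-X(\zeta)|\le Cq^{u(\zeta)}$.

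Fix an integer $s\ge1+\gamma/\lambda$, and put $V=(p^{-1}\sum_{k=0}^{p-1}z^k)^s$. Let $l_\zeta$ be the Lagrange basis for the roots of $\Phi_n$, and set
$$\Delta(z)=\sum_\zeta(A(\zeta)-X(\zeta))\,l_\zeta(z)\,V(z/\zeta).$$
This polynomial is real, and $X+\Delta-A$ vanishes at each $\zeta$.

We have $\|\hat V\|_\infty\le1/p$ and $|V(z)|\le\min\{1,2/(p|z-1|)\}^s$. So the term indexed by $\zeta$ has coefficients bounded by $Cq^{u(\zeta)}/p\le Cq^{1-\epsilon}$. Its modulus is at most $Cq^{u(\zeta)}$ everywhere, and at most $Cq^{1-\epsilon-\gamma}$ outside any fixed neighborhood of $\zeta$. A root outside $T$ has positive distance from $U$, and a root outside $K$ has positive distance from $K$. This proves (6).

Apply this construction to $X_0$ and one cyclotomic factor of $\Psi$. Then apply it to the quotient $(X_0+\Delta-A)/\Phi_n$ and the next factor, and continue through all factors with multiplicity. The number of steps is fixed, and multiplication by a divisor of $\Psi$ preserves (6). We obtain
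$$X_0+\Delta_0=Q_0+\Psi X_1,$$
where $Q_0$ is integer, $X_1$ is real, $\Delta_0$ satisfies (6), and all degrees are at most $Cp$.

(iii) *Rounding.* For each $i$, round the coefficients of $\theta_iX_1$ independently and without bias to adjacent integers. We use the Salem–Zygmund argument: apply Hoeffding's inequality at $Cp$ equally spaced points, and Bernstein's inequality between them. It gives an outcome $P_i$ for which $E_i=P_i-\theta_iX_1$ satisfies
$$\|\hat E_i\|_\infty\le1,\qquad\|E_i\|\le C\sqrt{p\log p}.$$
Put $Q=Q_0+\sum_iW_iP_i$. Then $Q-X_0-\Delta_0=\sum_iW_iE_i$. On $\mathbb T$ this sum is bounded by $Cq^{\eta+w+\lambda/2}\sqrt{\log q}$, which is $o(q^{1-\gamma})$ on $U$ and $o(q)$ on $K$. Its coefficients are bounded by
$$\sum_i\|\hat W_i\|_1\le9q^{2\eta+1-\epsilon}=o(q).$$
Together with (6), this proves (5). □

In the other direction, accuracy beyond $\gamma_\Lambda^\circ$ forces an exact equation.

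**Lemma 3.5** *Let $\gamma>\gamma_\Lambda^\circ$. There is a root of unity $\zeta\in T$ such that, for each $B$ and large $q$, every integer polynomial $Q$ of degree at most $q^\Lambda$ satisfying (4) vanishes at $\zeta$.*

*Proof* If $\gamma\mu(T^\circ)>1$, then Lemma 3.3 with $\lambda=0$ gives $Q=0$, and any root of unity in $T^\circ$ will do.

Otherwise put $\lambda_0=2(1-\gamma\mu(T^\circ))/\mu(K)$ and $\lambda_1=\min\{\lambda_0,\Lambda\}$. The point $(\gamma,\lambda_1)$ satisfies the first constraint of the program defining $\gamma_\Lambda^\circ$, so it violates one of the others. Hence there are $n$ and $\lambda>\lambda_1$ with
$$\gamma\mu_n(T^\circ)>1+\lambda(1-\mu_n(K^\circ)). \tag{7}$$

If $\lambda_1=\Lambda$, put $P=Q$. If not, then $\lambda>\lambda_0$, and we put $P=\Psi Q$, with $\Psi$ from Lemma 3.3 and prime to $\Phi_n$. In both cases $P$ has at most $q^\lambda$ nonzero coefficients, each bounded by $Cq$. Thus
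$$\|P\|_T\le Cq^{1-\gamma},\qquad\|P\|_K\le Cq,\qquad\|P\|\le Cq^{1+\lambda}.$$
The integer $\prod_{\Phi_n(\zeta)=0}P(\zeta)$ therefore has modulus at most
$$\big(Cq^{\,1-\gamma\mu_n(T^\circ)+\lambda(1-\mu_n(K^\circ))}\big)^{\phi(n)}.$$
By (7), it is zero for large $q$. So $\Phi_n$ divides $P$, and hence divides $Q$. By (7) again, $\Phi_n$ has a root in $T$. □

We can now prove the main result. Define $r_b\in(-\infty,\infty]$ by
$$y_b^{*L}-y^*=2^{-\rho r_bb},\qquad L=2^{\Lambda b}.$$
The case $\Lambda=\infty$ concerns the limit $y_b^{*\infty}$.

**Theorem 3.2** *Suppose that Assumptions 1 and 2 hold, and let $\Lambda\in(0,\infty]$.*

*(i) $\liminf_{b\to\infty}r_b\ge\gamma_\Lambda$.*

*(ii) If Assumption 3 also holds, then for almost every $a$ with $|a|<a_0$ the translated problem satisfies*
$$\gamma_\Lambda\le\liminf_{b\to\infty}r_b\le\limsup_{b\to\infty}r_b\le\gamma_\Lambda^\circ .$$
*In particular, $r_b\to\gamma_\Lambda$ for these $a$ if $\mu(\partial T)=0$ and no root of unity lies in $\partial T\cup\partial K$.*

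*Proof* Put $q=2^b$.

(i) Let $0<\gamma<\gamma_\Lambda$. Apply Lemma 3.4 to each $F_j$, take a common open neighborhood $U$, and put $H=(Q_1,\dots,Q_N)/q$. For large $b$, the length of $H$ is at most $q^\Lambda$, and its coefficients lie in $\mathcal A_b$ by (5).

If $e^{\mathrm it}\in U$, then Assumption 2 and (5) give $g(H(e^{\mathrm it}),t)\le y^*+q^{-\rho\gamma}$. The remaining $t\in\Omega$ form a compact set on which $g(F(e^{\mathrm it}),t)<y^*$. Since $\|H-F\|_K\to0$, the same strict inequality holds there for $H$ when $b$ is large. Thus $r_b\ge\gamma$.

(ii) The first inequality is (i). For the last, we may assume $\gamma^\circ_\Lambda<\infty$. Fix $\gamma_\Lambda^\circ<\gamma<\gamma'$. Let $\mathcal E_b$ be the set of first coordinates of those $a$, with $|a|<a_0$, whose translated problem satisfies $y_b^{*L}-y^*<c_2q^{-\rho\gamma'}$.

For such an $a$, take an optimal $H$ and put $Q_a=qH_1$. Assumptions 1 and 3 give, uniformly in $a$,
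$$\|\hat Q_a\|_\infty\le Rq,\qquad\|Q_a\|_K\le Cq,\qquad\|Q_a/q-F_1-a_1\|_T\le q^{-\gamma'}.$$
Suppose that two such vectors satisfy $|a_1-a_1'|\le q^{-\gamma}$. Then $Q_a-Q_{a'}$ satisfies (4) with a fixed $B$. By Lemma 3.5, $Q_a(\zeta)=Q_{a'}(\zeta)$ at a point of $T$. Hence $|a_1-a_1'|\le2q^{-\gamma'}$.

Cover $[-a_0,a_0]$ by $Cq^\gamma$ intervals of length $q^{-\gamma}$. Each meets $\mathcal E_b$ in a set of diameter at most $2q^{-\gamma'}$. So $\mathcal E_b$ has outer measure at most $C2^{-(\gamma'-\gamma)b}$, which is summable in $b$. The Borel–Cantelli lemma gives $\limsup r_b\le\gamma'$ for almost every $a$. Now let $\gamma'$ decrease to $\gamma_\Lambda^\circ$ along a sequence.

Under the boundary condition, the two programs have the same data, so $\gamma_\Lambda=\gamma_\Lambda^\circ$. □

If $\Omega^*$ is finite and contains no rational multiple of $\pi$, then $\gamma_\Lambda=\infty$. Part (i) then shows that the gap decays faster than every exponential in $b$. At the other extreme, $y_t^*$ may be constant, as it is for $g=|h-F(e^{\mathrm it})|^2$. In that case the program has a closed-form solution.

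**Corollary 3.1** *Suppose that Assumptions 1–3 hold and $\Omega^*=\Omega$. Put $\beta=\mu(K)$ and $\sigma=\sup_n\mu_n(K)$, and assume that $\sigma=\sup_n\mu_n(K^\circ)$. For each $\Lambda$ and almost every $a$ with $|a|<a_0$,*
$$\lim_{b\to\infty}r_b=\frac{1+(1-\sigma)\min\{\Lambda,\lambda^*\}}{\sigma},\qquad\lambda^*=\frac{2(\sigma-\beta)}{\beta(2-\sigma)}. \tag{8}$$
*For $\Lambda=\infty$ this equals $(2+\beta-2\sigma)/(\beta(2-\sigma))$. If $\beta<\sigma<1$, then for almost every such $a$ the least $L$ with $y_b^{*L}=y_b^{*\infty}$ is at least $2^{(\lambda^*-o(1))b}$.*

*Proof* Both programs reduce to
$$\gamma\le\frac1\beta-\frac\lambda2,\qquad\gamma\le\frac{1+(1-\sigma)\lambda}{\sigma},\qquad0\le\lambda\le\Lambda.$$
Since $\mu_n(K)\to\beta$, we have $\sigma\ge\beta$. The first bound decreases in $\lambda$, the second is nondecreasing, and they meet at $\lambda^*\ge0$. This proves (8).

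If $\sigma<1$, then $\gamma_\Lambda<\gamma_\infty$ for $0<\Lambda<\lambda^*$. Applying (8) to $\Lambda=\infty$ and to all rational $\Lambda$ in this range proves the last claim. □

## 4 Examples

Both examples have $N=m=R=1$ and use the sampling frequency 8 kHz of [1].

**Example 4.1** Let $g(h,t)=|h-1/3|^2$ and $\Omega=[0.375\pi,0.425\pi]$, the band from 1.5 to 1.7 kHz. Then $F=1/3$, $y^*=0$, $\rho=2$, $T=K$ and $\beta=1/20$.

We claim that $\sigma=1/2$. We have $\mu_1(K)=0$ and $\mu_5(K)=\mu_5(K^\circ)=1/2$. For any other $n$, the map $z\mapsto z^5$ sends $\mu_n$ to some $\mu_{n'}$ with $n'>1$. It sends $K$ into the arc $|\arg z|\le\pi/8$, where $|1-z|<1/2$. The product of $|1-\zeta|$ over the roots of $\Phi_{n'}$ is at least $1$, and each factor is at most $2$. So at most half of these roots lie in the arc, which proves the claim. Hence $\lambda^*=12$ and $\gamma_\Lambda=\gamma_\Lambda^\circ=2+\min\{\Lambda,12\}$.

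No translation is needed here. Suppose that $\|H-1/3\|_T\le q^{-\gamma}$, with $\gamma>\gamma_\Lambda^\circ$, $q=2^b$ large, and $H$ of length at most $q^\Lambda$. Lemma 3.5 applied to $3qH-q$ gives $qH(\zeta)=2^b/3$. This is impossible, since $qH(\zeta)$ is an algebraic integer.

Consequently, the smallest deviation with $2^{\Lambda b}$ taps is
$$2^{-(2+\min\{\Lambda,12\}+o(1))b},$$
and with unrestricted length it is $2^{-(14+o(1))b}$. The band from 1.9 to 2.1 kHz has the same width, but its band set contains $\pm\mathrm i$ in its interior. There $\sigma=1$, and the smallest deviation is $2^{-(1+o(1))b}$.

**Example 4.2** Keep the band from 1.5 to 1.7 kHz. Add the band $[0.75\pi,0.85\pi]$, from 3.0 to 3.4 kHz, with $g(h,t)=|h|^2-1$ on it. The new constraint is strictly inactive at $F=1/3$, so the optimal values for real coefficients remain $0$. The set $T$ is unchanged, and Assumptions 1–3 still hold with $\rho=2$.

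Now $\mu_5(K^\circ)=1$, so the constraint with $n=5$ gives $\gamma_\Lambda^\circ\le2$. The point $(2,0)$ is feasible for $LP(\Lambda)$, since $\mu(T)=1/20$ and $\mu_n(T)\le1/2$ for all $n$. The argument of Example 4.1 again removes the translation. Thus an inactive band changes $y_b^{*\infty}$ from $2^{-(28+o(1))b}$ to $2^{-(4+o(1))b}$.

## 5 Conclusions

For coercive problems in the trigonometric basis, the optimal value series with finite wordlength reaches its limit at a finite length. Under Assumption 2, the critical frequencies of the decomposition in [1] define a linear SIP problem whose value bounds the distance from this limit to $y^*$. Under Assumption 3 and the boundary condition, the resulting exponent is exact for almost every small translation.

When $\gamma_\Lambda<\gamma^\circ_\Lambda$, which can happen if a band edge is a root of unity, Theorem 3.2 only places the exponent between these two numbers. Subproblems with different growth orders in different directions are not covered by Assumption 3. The estimates are asymptotic in $b$, and Theorem 3.1 gives no upper bound on the length at which the limit is attained exactly.
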